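# Low Noise and Separated Classes Do Not Guarantee Exponential Convergence of Testing Error, Whatever the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel classification when the two classes are at positive distance and the label noise is bounded away from 1/2. The testing error of stochastic gradient descent is known to converge exponentially if, in addition, some regularized population minimizer has the sign of the Bayes rule. We ask whether a good kernel makes this condition automatic, and show that none does in dimension two or more. For every continuous kernel, each of the usual smooth losses and arbitrarily small noise, there is one distribution on which the minimizer misclassifies a set of positive probability for *every* regularization parameter. With the Gaussian kernel this happens on the line, without noise for the square loss and under constant noise for the hinge loss. For universal kernels and the square loss, no tuning of stochastic gradient descent guarantees a rate faster than $1/n$.

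## 1 Introduction

On easy classification problems, the testing error can vanish much faster than the testing loss. Exponential rates were obtained by Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007), and then for kernel stochastic gradient descent (SGD) by Pillaud-Vivien, Rudi and Bach (2018). The argument for SGD has two steps. For a fixed regularization parameter $\lambda$, the averaged iterates concentrate around the regularized population minimizer $g_\lambda$. If $g_\lambda$ has the Bayes sign with some room to spare, then so does every function close to it.

The existence of such a $\lambda$ is their assumption (A4), which we call the *sign condition*. For a continuous kernel, it forces the two classes to be at positive distance. For smooth losses, it has been verified through regularity of the conditional probabilities. Pillaud-Vivien et al. (2018) and Nitanda and Suzuki (2019) take the unregularized minimizer in the kernel space. Vigogna et al. (2022) assume that $g_\lambda$ converges to it uniformly.

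Such regularity is not needed for statistical reasons. If the classes are separated and the noise is bounded, a majority vote in each cell of a fine enough finite grid converges exponentially, by Hoeffding's inequality. This leads to our question:

> Is there a kernel for which bounded noise and separated classes imply the sign condition?

One might expect any universal kernel to work. Its space contains a perfect classifier, the method is consistent as $\lambda\to0$, and only one good value of $\lambda$ is required. We show that the answer is yes on the line and no in every higher dimension.

Section 2 gives the set-up, and Section 3 the positive cases and related work. Section 4 contains the counterexamples, and Section 5 treats SGD with parameters that depend on the sample size. All proofs are in the Appendix.

**Main contributions.** (a) Theorem 1 gives, for an arbitrary continuous kernel, a distribution on which the whole regularization path misses the Bayes classifier. (b) Theorem 2 gives the same conclusion for the Gaussian kernel under constant label noise, including for the support vector machine. (c) Theorem 3 turns these examples into lower bounds for tuned SGD.

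## 2 Problem Set-up

### 2.1 Generic assumptions

Let $\mathcal X=[0,1]^d$. Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$, and put $g_*(x)=\mathbb E(y|x)$. The testing error is $\mathcal R(g)=\mathbb P(\operatorname{sign}g(x)\ne y)$, with $\operatorname{sign}0=1$. Its minimum $\mathcal R^*$ satisfies
$$\mathcal R(g)-\mathcal R^*=\mathbb E\big[|g_*(x)|\,\mathbf 1\{\operatorname{sign}g(x)\ne\operatorname{sign}g_*(x)\}\big].$$
We make two assumptions on $\rho$.

**(A1)** $|g_*(x)|\ge\delta$ almost surely, where $\delta\in(0,1]$.

**(A2)** There are disjoint compact sets $S_+,S_-$, whose union carries $\rho_{\mathcal X}$, such that $\pm g_*>0$ almost surely on $S_\pm$.

Thus each Bayes label is flipped with probability at most $(1-\delta)/2$.

Throughout, $K$ is a continuous positive definite kernel with $K(x,x)\le R^2$. Its reproducing kernel Hilbert space is $(\mathcal H,\|\cdot\|)$, and $K_x=K(x,\cdot)$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$.

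### 2.2 Losses and the sign condition

For a convex loss $\phi:\mathbb R\to[0,\infty)$ and $\lambda>0$, let
$$g_\lambda=\operatorname*{argmin}_{g\in\mathcal H}\ \mathbb E\,\phi(yg(x))+\lambda\|g\|^2 .$$
The conditional risk at a point where $g_*=\eta$ is $\Phi_\eta(t)=\frac{1+\eta}2\phi(t)+\frac{1-\eta}2\phi(-t)$. Our first theorem covers losses whose optimal prediction varies with the noise level.

**(A3)** There is a nonempty open interval $\mathcal I\subset(0,\infty)$, each point of which is the unique minimizer of $\Phi_\eta$ for some $\eta\in[\delta,1]$.

For every $\delta<1$, this holds for the square, squared hinge, logistic and exponential losses. It fails for the hinge loss.

The sign condition is:

**(S)** For some $\lambda>0$, $\operatorname{sign}(g_*(x))\,g_\lambda(x)\ge\delta/2$ almost surely.

Consider the square loss $\phi(t)=(1-t)^2$ under (A1) and (S). Pillaud-Vivien et al. (2018) prove that tail-averaged SGD, with this $\lambda$ and a step size $\gamma\le(R^2+2\lambda)^{-1}$, has expected excess error at most $4e^{-cn}$ for some $c>0$ and all large $n$.

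## 3 Positive Examples and Related Work

We begin with two settings in which no regularity is needed. The *Abel kernel* is $K(x,x')=e^{-|x-x'|}$.

**Proposition 1.** *Let $K$ be the Abel kernel and assume (A1), (A2). The inequality in (S) holds for all small enough $\lambda$ in each of these cases:*

*(a) $d=1$ and $\phi$ is the square loss;*

*(b) $d$ is arbitrary and $\phi$ is the hinge loss.*

Case (a) is the setting of the experiments of Pillaud-Vivien et al. It shows that exponential convergence holds there for every marginal and every measurable noise pattern allowed by (A1) and (A2). Case (b) is close to a result of Cabannes and Vigogna (2023), who prove exponential rates for the hinge loss under a minimal mass assumption.

A third positive case is Example 1 of Pillaud-Vivien et al.: the square loss, *constant* noise, and a space $\mathcal H$ containing a Sobolev space.

On the negative side, convex losses are known to fail for linear classifiers, both under constant noise (Long and Servedio, 2010) and under bounded noise (Diakonikolas et al., 2019). Those examples rely on the model being unable to approximate the minimizer of the loss. A universal kernel can approximate it, and gives a consistent method when $\lambda\to0$ slowly (Steinwart, 2005). Our counterexamples must therefore produce new errors as the old ones are corrected.

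## 4 Failure for Every Regularization Parameter

### 4.1 Arbitrary kernels

**Theorem 1.** *Let $d\ge2$ and $\delta\in(0,1)$. Let $\phi$ satisfy (A3), and let $K$ be any continuous kernel. There is a distribution satisfying (A1) and (A2) such that*
$$\mathcal R(g_\lambda)>\mathcal R^*\qquad\text{for every }\lambda>0 .$$

A few comments are in order.

- The noise can be as small as desired. By Section 3, the theorem becomes false if we allow $d=1$, the hinge loss, or $\delta=1$ with the square loss.
- For a universal kernel, each $g_\lambda$ in the example is strictly negative at an atom of the positive class. Any estimator converging in probability to some $g_\lambda$ therefore has an expected excess error that does not even tend to zero.
- The proof puts rapidly decreasing masses on a sequence of points. As $\lambda$ decreases, $g_\lambda$ fits these points one at a time. We choose the sequence so that whenever a misclassified point is fitted, another one is misclassified throughout the transition.
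- One ingredient is that interpolation can amplify small changes in the data. By itself, this only produces errors for *some* values of $\lambda$, which is compatible with (S). The main step, Lemma 3, removes all gaps between those values.
- The kernel is fixed before the distribution. The theorem does not cover a bandwidth chosen as a function of $\rho$.

### 4.2 The Gaussian kernel

The two positive results valid in all dimensions use a function of $\mathcal H$ that is constant on each class. Universality cannot replace this property.

**Theorem 2.** *Let $d\ge1$ and let $K$ be a Gaussian kernel of any bandwidth. Let $p\in[0,1/2)$, and suppose that $\Phi_{1-2p}$ has a unique minimizer, which is positive. There is a distribution satisfying (A2), with every label flipped with probability exactly $p$, such that $\mathcal R(g_\lambda)>\mathcal R^*$ for every $\lambda>0$.*

- This covers the square loss with deterministic labels. It also covers the hinge and logistic losses for every $p\in(0,1/2)$.
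- The mechanism is analytic continuation. Once many negative points have been fitted, their common value extends almost up to the nearest fitted positive point.

### 4.3 Uniform inputs

The marginals built for universal kernels in Theorems 1 and 2 are atomic. For a standard kernel in moderate dimension, (S) also fails with uniform inputs. Put $\nu=(d+1)/2$ and
$$L_d=\sup_{u>0}\ \frac{|\Gamma(d/2+iu)|}{\Gamma(d/2)\,|\Gamma(1+iu)|}\cdot\frac{\pi u/\nu}{\sinh(\pi u/\nu)} .$$

**Proposition 2.** *Take the Abel kernel and the square loss, and let $1/(1+L_d)<p<1/2$. There is a distribution whose classes are two disjoint closed balls, with uniform inputs and flip probability at most $p$, for which (S) fails. Moreover, $\mathcal R(g_\lambda)>\mathcal R^*$ for all small enough $\lambda$.*

For even $d$, the first factor equals $\prod_{j=1}^{d/2-1}(1+u^2/j^2)^{1/2}$. Taking $u=8$ gives $L_{10}>20$, and $u=32$ gives $L_{20}>10^5$. A flip probability of $5\%$ thus suffices in dimension 10, and $10^{-5}$ in dimension 20.

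## 5 Stochastic Gradient Descent with Arbitrary Tuning

We now let the parameters depend on $n$. For the square loss and i.i.d. observations, the recursion started at $g^{(0)}=0$ is
$$g^{(k)}=g^{(k-1)}-\gamma_k\big[(g^{(k-1)}(x_k)-y_k)K_{x_k}+\lambda g^{(k-1)}\big].$$
A *tuning* for $n\ge2$ observations consists of:

- a parameter $\lambda\ge0$;
- step sizes $\gamma_1\ge\dots\ge\gamma_n>0$ with $\gamma_1(R^2+\lambda)\le1$;
- an output $\hat g_n$ that is a convex combination of $g^{(\lfloor n/2\rfloor)},\dots,g^{(n)}$.

These parameters and weights may depend on $n$ and $\rho$, but not on the sample.

**Theorem 3.** *Take the square loss and any positive sequence $a_n=o(1/n)$. In Theorem 1 with $K$ universal, and in Theorem 2, the distribution can be chosen so that also*
$$\inf_{\rm tunings}\ \mathbb E\big[\mathcal R(\hat g_n)-\mathcal R^*\big]\ge a_n\qquad\text{for infinitely many }n .$$

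- The result includes the last iterate and the tail average, with or without regularization.
- On the same distribution, the grid vote from the introduction converges exponentially.

## 6 Conclusion

Outside dimension one, the sign condition is a real restriction for the usual smooth losses, and no fixed continuous kernel removes it. The hinge loss avoids the obstruction with the Abel kernel, but not with the Gaussian kernel.

We leave three questions open: (a) can the rate in Theorem 3 be made arbitrarily slow; (b) what happens for piecewise linear losses with several kinks; (c) what is the exact noise threshold in Proposition 2?

---

# Organization of the Appendix

- **A.** *Positive examples*: proof of Proposition 1.
- **B.** *From interpolation to regularization*: the reduction used in all three theorems.
- **C.** *Arbitrary kernels*: proof of Theorem 1.
- **D.** *The Gaussian kernel*: proof of Theorem 2.
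- **E.** *Uniform inputs*: proof of Proposition 2.
- **F.** *Tuned SGD*: proof of Theorem 3.

## A Positive examples

We may regard the Abel kernel as a kernel on $\mathbb R^d$, since this does not change $g_\lambda$ on $\mathcal X$. Its space is then the Sobolev space of order $(d+1)/2$, which contains all smooth compactly supported functions.

**(a)** For bounded $\psi$, let $T_\lambda\psi$ minimize $\mathbb E(g(x)-\psi(x))^2+\lambda\|g\|^2$. The map $T_\lambda$ is linear, and $g_\lambda=T_\lambda g_*$.

Here $\|g\|^2=\frac12\int(g^2+g'^2)$. If $\psi\ge0$, replacing $g$ by $|g|$ does not increase the objective, so $T_\lambda\psi\ge0$ by uniqueness. This is the classical Beurling–Deny argument.

Choose $u\in\mathcal H$ equal to $\delta$ on $S_+$ and to $-1$ on $S_-$. Then $g_*\ge u$ almost surely, and hence $g_\lambda\ge T_\lambda u$.

With $\Sigma=\mathbb E[K_x\otimes K_x]$, we have $u-T_\lambda u=\lambda(\Sigma+\lambda)^{-1}u$. As $\lambda\to0$, this converges in $\mathcal H$ to an element of $\ker\Sigma$, which vanishes on the support of $\rho_{\mathcal X}$. So $g_\lambda\ge\delta/2$ almost surely on $S_+$ for small $\lambda$. The other class is symmetric.

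**(b)** Choose $u\in\mathcal H$ equal to $\pm1$ on $S_\pm$. It minimizes the hinge risk over all measurable functions. Therefore $\|g_\lambda\|\le\|u\|$, and the excess hinge risk of $g_\lambda$ is at most $\lambda\|u\|^2$.

The family $(g_\lambda)$ is thus bounded and equicontinuous on $\mathcal X$. Each uniform limit point $g$ as $\lambda\to0$ minimizes the hinge risk, so $\operatorname{sign}(g_*)g\ge1$ almost surely. The claim follows by compactness. ∎

## B From interpolation to regularization

In this section $K$ is strictly positive definite. The *interpolant* of finitely many values is the function of least norm taking them. It is the only such function in the span of the corresponding $K_x$.

For a finite set $A$, let $\mathcal H_A$ be the space of functions vanishing on $A$. Let $K^A_x$ be the projection of $K_x$ onto $\mathcal H_A$, and $K^A(x,x')=\langle K^A_x,K^A_{x'}\rangle$.

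**Definition.** A *misleading sequence* consists of distinct nodes $z_1,z_2,\dots$ and numbers $\eta_j$ with $\delta\le|\eta_j|\le1$, with the following properties.

1. Each $\Phi_{\eta_j}$ has a unique minimizer $t_j$, and $t_1<0$.
2. The positive nodes (those with $\eta_j>0$) are at positive distance from the negative ones.
3. Let $s_j$ interpolate $t_1,\dots,t_j$ at $z_1,\dots,z_j$. There is $\tau>0$ such that, for every $j\ge2$, some positive node $w_j$ satisfies $s_{j-1}(w_j)<-\tau$ and $s_j(w_j)<-\tau$.

Set $s_0=0$ and $w_1=w_2$. Let $(e_j)$ be the Gram–Schmidt orthonormalization of $(K_{z_j})$. Then $e_j(z_i)=0$ for $i<j$, $e_j(z_j)>0$, and $s_j-s_{j-1}$ is a multiple of $e_j$.

Given positive masses $m_j$ summing to one, define $\rho$ by $\rho_{\mathcal X}(\{z_j\})=m_j$ and $g_*(z_j)=\eta_j$. It satisfies (A1) and (A2). Widely separated masses are fitted in order, as in the layered least squares of Vavasis and Ye (1996).

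**Lemma 1.** *For each misleading sequence there are $\kappa_j\in(0,1/2]$, $j\ge2$, with the following property. If $m_j\le\kappa_jm_{j-1}$ for all $j\ge2$, then for every $\lambda>0$ there is $j$ with $g_\lambda(w_j)<0$.*

**Proof.** Put $\Psi_i=\Phi_{\eta_i}-\min\Phi_{\eta_i}$. These convex functions are nonnegative, and are bounded and Lipschitz on bounded sets, uniformly in $i$. The function $g=g_\lambda$ minimizes
$$F(g)=\lambda^{-1}\sum_i m_i\Psi_i(g(z_i))+\|g\|^2 .$$
Let $\theta_0=\infty$ and $\theta_j=\sqrt{m_jm_{j+1}}$. Choose $j$ with $\theta_j\le\lambda<\theta_{j-1}$. Then
$$\frac{m_i}\lambda\ge\kappa_j^{-1/2}\quad(i<j),\qquad\sum_{i>j}\frac{m_i}\lambda\le2\kappa_{j+1}^{1/2}.$$
For fixed $j$, we write $o(1)$ for quantities tending to zero with $\kappa_j$ and $\kappa_{j+1}$ (only $\kappa_2$ if $j=1$), uniformly in the masses and in $\lambda$.

We have $F(g)\le F(s_j)=\|s_j\|^2+o(1)$. So $g$ is bounded, and $\Psi_i(g(z_i))=o(1)$ for $i<j$. By convexity and uniqueness of $t_i$, this gives $g(z_i)=t_i+o(1)$.

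Write $g=f+ce_j+f^\perp$, where $f\in\operatorname{span}(e_1,\dots,e_{j-1})$ and $f^\perp$ vanishes at $z_1,\dots,z_j$. Define $c^*$ by $(f+c^*e_j)(z_j)=t_j$. Then
$$f=s_{j-1}+o(1),\qquad f+c^*e_j=s_j+o(1).$$

Let $c'$ be the point between $0$ and $c^*$ closest to $c$, and put $g'=f+c'e_j$. Since $c'$ lies between $c$ and $c^*$, the first $j$ loss terms are no larger for $g'$ than for $g$. Since $c'$ lies between $c$ and $0$, we have $\|g\|^2-\|g'\|^2\ge\|g-g'\|^2$. Hence $F(g)\le F(g')$ implies
$$\|g-g'\|^2\le\lambda^{-1}\sum_{i>j}m_i\Psi_i(g'(z_i))=o(1).$$
Thus $g$ is within $o(1)$ of the segment $[s_{j-1},s_j]$. If $j\ge2$, then $g(w_j)\le-\tau+o(1)$.

Now let $j=1$. If $g(z_1)\le t_1/2$, the same approximation gives $g(w_1)\le-\tau/2+o(1)$. Otherwise, the slopes of $\Psi_1$ at $g(z_1)$ are at least $b=2\Psi_1(t_1/2)/|t_1|>0$. Also $K(z_1,w_1)>0$, because $s_1(w_1)$ and $t_1$ are both negative. Optimality in the direction $-K_{w_1}$ gives
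$$0\le-2\lambda g(w_1)-m_1bK(z_1,w_1)+O(m_2),$$
so $g(w_1)<0$ when $\kappa_2$ is small.

Each $\kappa_j$ has to satisfy only the conditions arising from the indices $j-1$ and $j$, so all conditions can be met. ∎

## C Arbitrary kernels

### C.1 Reduction to separating kernels

Call $K$ *separating* if, for all disjoint compact sets $F_+,F_-$, some finite combination $f$ of the $K_x$, $x\in F_+\cup F_-$, satisfies $\pm f>0$ on $F_\pm$. A separating kernel is strictly positive definite.

Consider the closed convex hull of the compact set $\{\pm K_x:x\in F_\pm\}$. If it does not contain $0$, its point $f$ of least norm satisfies $\pm f\ge\|f\|^2>0$ on $F_\pm$. A nearby finite combination then has the required signs.

So if $K$ is not separating, $0$ is a barycenter of one such set. This gives a noiseless distribution satisfying (A2) with $\mathbb E[yK_x]=0$, which is impossible for a universal kernel. For this distribution, Jensen's inequality gives $g_\lambda=0$ for all $\lambda$. Exchanging the labels if necessary, $\mathbb P(y=-1)>0$, and Theorem 1 follows.

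From now on $K$ is separating. By Lemma 1, it suffices to construct a misleading sequence.

### C.2 Amplifying small perturbations

Fix a finite set $A$. For a finite set $C$ disjoint from $A$, let $E_C\psi$ interpolate $0$ on $A$ and $\psi$ on $C$. Let $P_C$ be the orthogonal projection onto $\operatorname{span}\{K^A_x:x\in C\}$. For $f\in\mathcal H_A$ we have $E_C(f|_C)=P_Cf$.

The next lemma uses the freedom to place nodes unevenly. For quasi-uniform nodes, interpolation can be stable (Hangelbroek et al., 2010). The integral estimate in the proof is a form of the ridgelet Parseval relation (Candès, 1999).

**Lemma 2.** *Let $U\subset\mathcal X$ be nonempty and open, and let $G>0$. There are a finite $C\subset U\setminus A$, values $|\psi|\le1$ on $C$, and $x\in U$ such that $E_C\psi(x)\le-G$.*

**Proof.** Take a closed two-dimensional square $D\subset U\setminus A$. There are finite combinations $f_0,f_1,f_2$ of the $K_x$, $x\in D\cup A$, that vanish on $A$ and satisfy:

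- $f_0>0$ on $D$;
- $f_1$ is negative on the left side of $D$ and positive on the right side;
- $f_2$ is negative on the bottom side and positive on the top side.

Indeed, separation provides each sign requirement together with any strict sign pattern on $A$. A convex set meeting every open orthant of $\mathbb R^A$ contains $0$, so a convex combination vanishes on $A$.

Scale $f_0$ so that $f_0\le1$ on $D$ and $|f_i|>3f_0$ on the two sides associated with $f_i$, for $i=1,2$. By the Poincaré–Miranda theorem, the image of $D$ under $(f_1/f_0,f_2/f_0)$ contains $Q=[-3,3]\times[-1,1]$.

Let $x(\cdot):Q\to D$ be a Borel right inverse, such as the lexicographically smallest preimage. Set $\Xi(u)=K^A_{x(u)}/f_0(x(u))$. With $\chi(r)=\operatorname{sign}(r)\mathbf 1_{|r|\le1}$, define
$$V(h,\theta,t)=\frac1h\int_Q\chi\Big(\frac{u_1+\theta u_2-t}h\Big)\,\Xi(u)\,du\in\mathcal H .$$

Let $\xi$ be one coordinate of $\Xi\mathbf 1_Q$ in an orthonormal basis. The Fourier transform in $t$ of the corresponding coordinate of $V$ has modulus $|\hat\chi(h\omega)\hat\xi(\omega,\theta\omega)|$. Since $\hat\chi$ is smooth, bounded and zero at the origin,
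$$\int_0^\infty|\hat\chi(h\omega)|^2h^{-2}\,dh=c|\omega|,\qquad c<\infty .$$
The factor $|\omega|$ is the Jacobian of $(\omega,\theta)\mapsto(\omega,\theta\omega)$. Applying Plancherel's theorem twice and summing over coordinates gives
$$\iiint\|V(h,\theta,t)\|^2h^{-2}\,dh\,d\theta\,dt\le c'\int_Q\|\Xi\|^2<\infty .$$
But $\int_0^1dh/h=\infty$. So for each $\varepsilon>0$ there are $h\in(0,1]$ and $\theta,t\in[-1,1]$ with $\|V\|^2\le\varepsilon h$.

Put $f=f_1+\theta f_2-tf_0$. Then $\langle f,\Xi(u)\rangle=u_1+\theta u_2-t$, so $\langle f,V\rangle=2h$. Moreover, $V$ lies in the closed span of the $K^A_x$ with $x\in D$ and $|f(x)|\le h$. The projection of $f$ onto this span has squared norm at least $4h^2/\|V\|^2\ge4h/\varepsilon$. Some finite set $C$ of such points therefore satisfies
$$h/\varepsilon\le\|P_Cf\|^2=\langle P_Cf,f\rangle\le B\max_D|P_Cf|,$$
where $B$ is the sum of the absolute values of the coefficients of $f_0,f_1,f_2$. Take $\varepsilon=1/(BG)$ and $\psi=\pm f|_C/h$. ∎

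### C.3 Passing an error from one point to another

Fix $t_*\in\mathcal I$, an open set $\mathcal X_+\subset\mathcal X$ and a point $a\in\mathcal X_+$. Call $v\in\mathcal X_+$ *wrong* for an interpolant $s$ if $s(v)<-t_*/2$.

An *extension* appends finitely many new nodes from $\mathcal X_+$, one at a time, with values in $\mathcal I$. A point *covers* a step if it is wrong both before and after that step.

**Lemma 3.** *Let $s$ be an interpolant on a finite set $A\ni a$, with $s(a)=t_*$. Let $v_1,v_2\notin A$ be distinct points that are wrong for $s$. There is an extension whose last node is some $v\in\{v_1,v_2\}$, and a point $v'\in\mathcal X_+$, such that every step is covered by $v$ or $v'$, and the last step is covered by $v'$.*

**Proof.** Below, $U$ denotes an open neighborhood of $a$ in $\mathcal X_+$ with $s(U)\subset\mathcal I$. In particular, $U$ contains neither $v_1$ nor $v_2$.

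For finite $C\subset U\setminus A$, let $M_C$ be the Gram matrix of $K^{A\cup C}_{v_1},K^{A\cup C}_{v_2}$. It is positive definite. Appending $C$ with values $s+\psi$ changes the interpolant to $s+E_C\psi$.

At any stage, let $r_i$ be $t_*$ minus the current value at $v_i$. Thus $v_i$ is wrong exactly when $r_i>3t_*/2$. Let $M$ be the current Gram matrix and $\{i,j\}=\{1,2\}$. Appending $v_j$ with value $t_*$ replaces $r_i$ by
$$r_i'=r_i-\frac{M_{12}}{M_{jj}}\,r_j=\frac{(M^{-1}r)_i}{(M^{-1})_{ii}}.\tag{1}$$
The last node will always receive the value $t_*$.

**Case 1: $\sup_C\operatorname{tr}M_C^{-1}=\infty$ for every $U$.** Let $m>0$ be the least eigenvalue of $M_\emptyset$. With $r$ the initial residual vector, fix $B$ such that $Bm/4-|r|>3t_*/2$.

Since $K^A_{v_i}(a)=0$, we can choose $U$ so that both functions $s-BK^A_{v_i}$ take values in $\mathcal I$ on $U$. Then choose $C$ with $T=\operatorname{tr}M_C^{-1}\ge4/m$. As $\operatorname{tr}(M_C^{-1}M_\emptyset)\ge mT$, some $i$ satisfies
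$$(M_C^{-1}M_\emptyset)_{ii}-1\ge mT/4 .$$

Append $C$ with values $s-BK^A_{v_i}$. After any initial part $C'$ of $C$, the value at $v_i$ is $s(v_i)-B\|P_{C'}K^A_{v_i}\|^2$, so $v_i$ stays wrong.

At the end, the residual vector is $r$ plus $B$ times the $i$-th column of $M_\emptyset-M_C$. The numerator in (1) is therefore at least $T(Bm/4-|r|)$, and the denominator is at most $T$. So $v_i$ remains wrong when $v_j$ is appended. Take $v=v_j$ and $v'=v_i$.

**Case 2: for some $U$ and $c>0$, all $M_C$ satisfy $M_C\succcurlyeq c\,\mathrm{Id}$.**

Suppose first that $(M_C)_{12}\le0$ for some $C$. Append $C$ with values $s$, which leaves the interpolant unchanged, and then append $v_1$. By (1), $v_2$ covers every step.

We may thus assume that all $(M_C)_{12}$ are positive. Consider all extensions by nodes of $U$ along which $v_2$ stays wrong, including the empty one. Let $r^*>3t_*/2$ be the supremum of their final residuals $r_2$.

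*Case 2a: $r^*=\infty$.* Take such an extension with $r_2$ large, and let $i$ maximize $r_i/\sqrt{M_{ii}}$. Then $r_i\ge r_2\sqrt c/R$. By (1) and $M_{12}>0$,
$$r_i'\ge r_i\Big(1-\frac{M_{12}}{\sqrt{M_{11}M_{22}}}\Big)\ge\frac c{R^2}\,r_i .$$
For $r_2$ large enough, $v_i$ covers the step that appends $v_j$. The earlier steps are covered by $v_2$. Take $v=v_j$ and $v'=v_i$.

*Case 2b: $r^*<\infty$.* Put $\beta=(r^*-3t_*/2)/3$. Take such an extension with $r_2>r^*-\beta$, and call its node set $A'$ and its interpolant $s'$. Choose an open neighborhood $U'\subset U$ of $a$ and $\varepsilon>0$ with $s'(U')+[-\varepsilon,\varepsilon]\subset\mathcal I$.

With $E_C$ now taken relative to $A'$, we claim that
$$|E_C\psi(v_2)|<\beta\quad\text{for all finite }C\subset U'\setminus A'\text{ and }|\psi|\le\varepsilon.\tag{2}$$
Suppose not. Order $C$, and stop at the initial part $C'$ for which $|E_{C'}\psi(v_2)|$ is largest. Multiply $\psi$ by a factor in $[-1,1]$ so that $E_{C'}\psi(v_2)=-\beta$. While $C'$ is appended with values $s'+\psi$, the residual $r_2$ moves by at most $\beta$ from its starting value, so $v_2$ stays wrong. The final residual exceeds $r^*$, a contradiction.

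By Lemma 2, for any $G$ there are $C,\psi$ as in (2) and $v'\in U'$ with $E_C\psi(v')\le-G$. Append $C$ with values $s'+\psi$. By (2), $v_2$ covers all these steps.

Now append $v=v_2$. This adds $r_2K^{A'\cup C}_{v_2}/M_{22}$ to the interpolant, and so changes its value at $v'$ by at most $r^*R^2/c$. This bound does not depend on $G$. For $G$ large, $v'$ covers the last step. ∎

### C.4 Proof of Theorem 1

Take distinct points $z_1$ and $z_2=a$, with values $-t_*$ and $t_*$. Both $s_1$ and $s_2$ equal $-t_*$ at $z_1$, so both are below $-t_*/2$ at some $v'\ne z_1$. Choose $\mu>0$ such that $\mathcal X_+=\{x\in\mathcal X:|x-z_1|>\mu\}$ contains $a$ and $v'$.

Repeat the following round forever. Choose distinct points $v_1,v_2\in\mathcal X_+$, not yet nodes, so close to $v'$ that they are wrong for each of the finitely many interpolants built so far for which $v'$ is wrong. Then apply Lemma 3, which supplies the next $v'$.

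Each step of a round is covered by that round's node $v$ or by its new point $v'$. In the second case, it is also covered by the node $v$ of the next round. The step from $s_1$ to $s_2$ is covered by the node $v$ of the first round.

For $j\ge2$, (A3) gives $\eta_j\ge\delta$ such that $t_j$ is the unique minimizer of $\Phi_{\eta_j}$. Set $\eta_1=-\eta_2$. The result is a misleading sequence with $\tau=t_*/2$.

By Lemma 1, for each $\lambda$ there is $j$ with $\mathcal R(g_\lambda)-\mathcal R^*\ge\delta\rho_{\mathcal X}(\{w_j\})>0$. ∎

## D The Gaussian kernel

We place all nodes on an edge of $\mathcal X$. After rescaling, $K(x,t)=e^{-(x-t)^2/2}$ and the nodes lie in $[0,c]$, where $c>0$ may be as small as we wish.

As in Yarotsky (2013), we compare Gaussian and polynomial interpolation through the Harish-Chandra–Itzykson–Zuber formula:
$$\det(e^{a_ib_j})_{i,j\le n}=\frac{\prod_{i<j}(a_j-a_i)(b_j-b_i)}{\prod_{k<n}k!}\,J(a,b),\qquad J(a,b)=\int e^{\sum_{i,j}a_ib_j|U_{ij}|^2}dU .$$
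Here $dU$ is the Haar probability measure on the unitary group of order $n$.

Let $A\subset[0,c]$ have $n\ge1$ points. For $z\in A$, let $u_z$ be the kernel interpolant of the indicator of $z$, and $\ell_z$ the Lagrange polynomial. Changing one $a_i$ within $[0,c]$ changes the exponent in $J(A,A)$ by at most $c^2$. Cramer's rule therefore gives
$$|u_z(x)|\le e^{2c^2}|\ell_z(x)|\qquad(x\in[0,c]).\tag{3}$$

Next, $K^A(x,t)$ is the ratio of two kernel determinants, of orders $n+1$ and $n$. For $t\in\mathbb R$, we have $J(A,A)\ge1$ and $J((A,x),(A,t))\le e^{nc^2+c|t|}$. Hence
$$|K^A(x,t)|\le e^{-t^2/2+c|t|}\,\frac{\big(ce^{c^2}(c+|t|)\big)^n}{n!}\le e^{-t^2/2+c|t|}\big(e^{ce^{c^2}(c+|t|)}-1\big).$$
Now integrate the identity $K^A(x,t)=K(x,t)-\sum_zu_z(x)K(z,t)$ over $t\in\mathbb R$. By dominated convergence, we can fix $c$ so small that, for every such $A$ and every $x\in[0,c]$,
$$\Big|1-\sum_{z\in A}u_z(x)\Big|=\frac1{\sqrt{2\pi}}\Big|\int K^A(x,t)\,dt\Big|\le\frac14 .\tag{4}$$

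Let $t_*>0$ minimize $\Phi_{1-2p}$. Take distinct negative nodes $b_1,b_2,\dots$ in $(0,c/4)$, with value $-t_*$. Take positive nodes $v_1>v_2>\cdots$ in $(c/2,c)$, with value $t_*$.

Let $s_{N,k}$ be the interpolant on $b_1,\dots,b_N,v_1,\dots,v_k$. For $i\le k<l$, we have $0<(v_l-b_m)/(v_i-b_m)\le v_l/v_k<1$. So (3) and (4) give
$$\frac{s_{N,k}(v_l)}{t_*}=-\sum_zu_z(v_l)+2\sum_{i\le k}u_{v_i}(v_l)\le-\frac34+C_{k,l}\Big(\frac{v_l}{v_k}\Big)^N,$$
with $C_{k,l}$ independent of $N$. The last term is absent when $k=0$.

We can therefore choose $1=N_0<N_1<\cdots$ such that $s_{N,k}<-t_*/2$ at both $v_{k+1}$ and $v_{k+2}$ whenever $N\ge N_k$.

List the $b_m$ in order, inserting $v_k$ just after $b_{N_k}$. Any step that starts with $k$ positive nodes has interpolant below $-t_*/2$ at $v_{k+2}$, both before and after. With $\eta_j=\pm(1-2p)$ the sequence is misleading, and Lemma 1 applies. ∎

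## E Uniform inputs

We work on $\mathbb R^d$ and use an equivalent kernel, in the sense of Silverman (1984). The Abel kernel has Fourier transform $c_d(1+|\omega|^2)^{-\nu}$.

Let $S=S_+\cup S_-$ be the union of two disjoint closed balls of radius $1/5$ in $\mathcal X$. Put $\lambda'=\lambda|S|=c_dh^{2\nu}$, and $T_D=\int_DK_x\otimes K_x\,dx$ for $D\subset\mathbb R^d$. Then
$$g_\lambda(z)=\int_Sg_*\cdot(T_S+\lambda')^{-1}K_z .$$
Fix $z$ in the interior of $S_+$. All limits below are as $\lambda\to0$, uniformly in the position of $S_-$.

**Step 1: removing the boundary.** Let $W_z=(T_{\mathbb R^d}+\lambda')^{-1}K_z$. Then $\hat W_0=1/(1+q)$, where $q=h^{2\nu}(1+|\omega|^2)^\nu$. For $|\alpha|\ge1$, the chain rule gives
$$|\partial^\alpha\hat W_0|\le C_\alpha\,q(1+q)^{-2}(1+|\omega|^2)^{-|\alpha|/2}.\tag{5}$$
Taking $|\alpha|>2\nu+d/2$ and applying Plancherel's theorem, we get $\|W_z\|_{L_2(S^c)}=O(\lambda)$.

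The difference $e=(T_S+\lambda')^{-1}K_z-W_z$ solves $(T_S+\lambda')e=T_{S^c}W_z$. Therefore
$$\|e\|_{L_2(S)}^2+\lambda'\|e\|^2=\int_{S^c}W_ze\le C\lambda\|e\| .$$
This gives $\|e\|_{L_2(S)}=O(\sqrt\lambda)$, so $g_\lambda(z)=\int_Sg_*W_z+o(1)$.

**Step 2: rescaling.** The Fourier transform of $h^dW_0(h\,\cdot)$ is $(1+(h^2+|\omega|^2)^\nu)^{-1}$. By (5) and dominated convergence, it converges in $L_2$ together with its derivatives up to order $d$. Hence $h^dW_0(h\,\cdot)$ converges in $L_1$ to the bounded function $k$ with $\hat k(\omega)=(1+|\omega|^{2\nu})^{-1}$.

For $-d<\operatorname{Re}\zeta<0$, the Fourier transform of $|x|^\zeta$ and Euler's beta integral give
$$\int k(x)|x|^\zeta dx=\frac{2^\zeta\,\Gamma((d+\zeta)/2)}{\Gamma(d/2)\Gamma(1-\zeta/2)}\cdot\frac{\pi\zeta/(2\nu)}{\sin(\pi\zeta/(2\nu))} .$$
By dominated convergence this extends to $\zeta=2iu$, where the modulus is the expression defining $L_d$. Choose $u$ so that this modulus $L$ satisfies $p(1+L)>1$. Then choose $N$ with $p(1+L\cos(\pi/N))>1$.

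**Step 3: the noise.** Take $N$ disjoint small balls inside $S_+$, with centers $z_j$. On the $j$-th ball, set
$$g_*(x)=1-p-p\cos\big(2u\log|x-z_j|+2\pi j/N\big).$$
Elsewhere set $g_*=\pm1$ on $S_\pm$. The flip probability is at most $p$. Steps 1 and 2 give
$$g_\lambda(z_j)=1-p-pL\cos(\vartheta_h+2\pi j/N)+o(1),$$
where the phase $\vartheta_h$ does not depend on $j$.

One of these cosines is at least $\cos(\pi/N)$. So for every $\lambda$ below some $\lambda_0$, the function $g_\lambda$ is negative on a nonempty open subset of $S_+$. The threshold $\lambda_0$ does not depend on the position of $S_-$.

For $\lambda\ge\lambda_0$ we have $\|g_\lambda\|\le\lambda_0^{-1/2}$. The inequality in (S), with $\delta=1-2p$, would then imply $\|K_x-K_{x'}\|\ge\delta\sqrt{\lambda_0}$ for all $x\in S_+$ and $x'\in S_-$. This is false once the two balls are close enough. ∎

## F Tuned SGD

Take the misleading sequence from Appendix C or D. For the square loss, $t_j=\eta_j$. Keep the notation of Appendix B, and put
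$$\Delta_j=s_j-s_{j-1},\qquad\sigma_j=m_je_j(z_j)^2,\qquad\Sigma=\sum_jm_jK_{z_j}\otimes K_{z_j}.$$
Fix a small $\varepsilon>0$. We will decrease each $\kappa_j$ finitely many times, in a way that does not depend on the masses or the tuning.

**Step 1: the mean.** Decrease the $\kappa_j$ so that $m_{j+1}\|s_j\|\to0$. Then $\mathbb E[yK_x]=\lim_j\Sigma s_j$. Taking expectations in the recursion gives $\mathbb E\hat g_n=\sum_jq(\Sigma)\Delta_j$, where $q$ is a convex combination of the functions
$$q_k(t)=\frac t{t+\lambda}\Big(1-\prod_{i\le k}(1-\gamma_i(t+\lambda))\Big)=t\sum_{i\le k}\gamma_i\prod_{i<l\le k}(1-\gamma_l(t+\lambda)).$$
On $(0,R^2]$, the function $q$ is nondecreasing and $q(t)/t$ is nonincreasing. Therefore
$$|q(t)-q(\sigma)|\le\|q\|_\infty\big|\sqrt{t/\sigma}-\sqrt{\sigma/t}\big| .\tag{6}$$

Let $\Gamma=\sum_{i\le n}\gamma_i$ and $\ell=\lambda+3/\Gamma$. For $k\ge\lfloor n/2\rfloor$ we have $\Gamma/3\le\sum_{i\le k}\gamma_i\le\Gamma$. Using $1-e^{-v}\ge v/(1+v)$, we obtain
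$$\frac t{t+\ell}\le q(t)\le\min\Big(1,\frac{4t}\ell\Big),\qquad\ell\ge\frac{3R^2}n.\tag{7}$$

**Step 2: the $e_j$ are nearly eigenvectors.** Let $\pi_j$ be the spectral measure of $e_j$ for $\Sigma$. With $o(1)$ as in Lemma 1,
$$\int t\,d\pi_j=\sum_{i\ge j}m_ie_j(z_i)^2=\sigma_j(1+o(1)).$$
Write $e_j=\sum_{i\le j}c_iK_{z_i}$, where $c_j=1/e_j(z_j)$. By Cauchy–Schwarz, $\langle e_j,f\rangle^2\le\langle f,\Sigma f\rangle\sum_{i\le j}c_i^2/m_i$ for all $f$. Taking $f=(\Sigma+b)^{-1}e_j$ and letting $b\downarrow0$ gives
$$\int t^{-1}d\pi_j\le\sum_{i\le j}c_i^2/m_i=\sigma_j^{-1}(1+o(1)).$$
Hence $\int(\sqrt{t/\sigma_j}-\sqrt{\sigma_j/t})^2d\pi_j=o(1)$. By (6), we may assume that
$$\Big\|\mathbb E\hat g_n-\sum_iq(\sigma_i)\Delta_i\Big\|\le\varepsilon\|q\|_\infty .$$

Choose $j$ with $\theta_j\le\ell<\theta_{j-1}$. We have $\ell/m_i\le\kappa_j^{1/2}$ for $i<j$, and $m_i/\theta_j\le\kappa_i^{1/2}$ for $i>j$. By (7), we may also assume that
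$$\sum_{i<j}(1-q(\sigma_i))\|\Delta_i\|\le\varepsilon,\qquad\sum_{i>j}q(\sigma_i)\|\Delta_i\|\le\varepsilon\,\theta_j/\ell .$$

Put $\beta=\min(1,1/\ell)$. If $j\ge2$, the mean $\mathbb E\hat g_n$ is within $3\varepsilon$ of $[s_{j-1},s_j]$. If $j=1$, it is within $O(\varepsilon\beta)$ of $q(\sigma_1)s_1$. In that case, (7) and $m_1\ge1/2$ show that $q(\sigma_1)$ is at least a constant times $\beta$. So for $\varepsilon$ small there is a fixed $c>0$ such that, in both cases,
$$\mathbb E\hat g_n(w_j)\le-c\beta .\tag{8}$$

**Step 3: the second moment.** Assume that all $\kappa_i\le R^4$. For an index $J\ge2$, take $n=\lceil1/m_J\rceil$. By (7), every tuning has $\ell\ge R^2m_J\ge\theta_J$, so $j\le J$ in (8).

Let $H_k=K_{x_k}\otimes K_{x_k}+\lambda\,\mathrm{Id}$. We have $0\preccurlyeq\mathrm{Id}-\gamma_kH_k\preccurlyeq(1-\gamma_k\lambda)\mathrm{Id}$. This gives the pathwise bound $\|g^{(k)}\|\le R\min(\Gamma,1/\lambda)\le4R/\ell$.

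For a bound that does not depend on $\ell$, we use linearity in the labels. Split
$$y_k=s_J(x_k)+\big(y_k-g_*(x_k)\big)+(g_*-s_J)(x_k),$$
and consider the three resulting recursions.

- The first stays within distance $\|s_J\|$ of $s_J$, by induction.
- Given the inputs, the second is centered with covariance at most $\gamma_1\mathrm{Id}$. This follows by induction from $\gamma_1(\mathrm{Id}-\gamma_kH_k)^2+\gamma_k^2H_k\preccurlyeq\gamma_1\mathrm{Id}$.
- The third is bounded pointwise by $(1+R\|s_J\|)N$, where $N$ counts the inputs outside $\{z_1,\dots,z_J\}$. This variable is binomial with mean at most $2$.

Together with the pathwise bound, these give $\mathbb E[\hat g_n(x)^2]\le C_J\beta^2$ for all $x$. The constant $C_J$ does not depend on the masses or the tuning. By (8) and Cauchy–Schwarz,
$$\mathbb P\big(\hat g_n(w_j)<0\big)\ge c^2/C_J .$$

**Step 4: choice of the masses.** Let $J'$ be the largest index of a node among $z_J,w_1,\dots,w_J$. For $n=\lceil1/m_J\rceil$ and every tuning, we have shown
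$$\mathbb E\big[\mathcal R(\hat g_n)-\mathcal R^*\big]\ge\frac{\delta c^2}{C_J}\,m_{J'}\ge\frac{\delta c^2}{C_J}\cdot\frac{m_{J'}}{m_J}\cdot\frac1n .$$

Choose indices $2\le J_1<J_2<\cdots$ with $J_{k+1}>J_k'$. Set $m_i/m_{i-1}=\kappa_i$ whenever $i$ is not one of the $J_k$. For $J=J_k$, the right-hand side is then $c_k/n$, where $c_k>0$ does not depend on the remaining ratios.

Finally, choose $m_{J_k}/m_{J_k-1}\le\kappa_{J_k}$ so small that $na_n\le c_k$ for all $n\ge m_{J_k-1}/m_{J_k}$. Normalize the masses to sum to one. The bound of Theorem 3 then holds at each $n=\lceil1/m_{J_k}\rceil$, and Lemma 1 still applies. ∎
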